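# Phase Budgets of Robustly Invertible Cascades: A Strict Depth Hierarchy for the BiLipREN

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what is lost when layers are removed from a bi-Lipschitz recurrent equilibrium network (BiLipREN). We assign the phase $\arcsin\frac{\nu-\mu}{\nu+\mu}$ to a strongly monotone layer with bounds $(\mu,\nu)$, and call the sum over a cascade its phase budget. We show that no number of states or neurons makes up for a deficit in this budget, even when the budget is far above $\pi$. For any number of channels, if every layer has phase at most $\theta$, the worst-case relative incremental error in approximating $K$ layers by $J<K$ layers is exactly $\sin\min\{(K-J)\theta,\pi/2\}$. The lower bound also holds for the relative simulation error on bounded inputs, in the energy norm for one or two channels and in the peak norm for more. In particular, for some $K$-layer BiLipRENs, every $(K-1)$-layer BiLipREN, whatever its size and bounds, is hardly better in the worst case than the zero model. With one channel, one state and one neuron per layer suffice for this separation, which then relies on time invariance and an unbounded horizon.

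**Index Terms.** Invertible systems, incremental passivity, recurrent neural networks, depth separation, topological degree.

## I. Introduction

Series connection is a basic way to build complicated invertible systems from simple ones. Zhang, Wang and Manchester [1] use it to define the BiLipREN, which alternates static orthogonal maps with strongly input-output monotone recurrent equilibrium networks (RENs) [2]. Their examples use up to twelve monotone layers.

Each layer can already contain arbitrarily many states and an arbitrarily deep neural network. In this paper we ask what one more layer provides that larger layers cannot.

### A. Depth in Invertible Models

The static version of the architecture appears in [3]. Factorizations of smooth bi-Lipschitz maps into many near-identity or strongly monotone maps are given in [4], and for neural operators in [5]. These are upper bounds on depth.

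Lower bounds for normalizing flows are known for layers of limited size or special form [6], [7]. Recent separations for ReLU and recurrent networks weigh depth against width [8], [9], and [10] obtains depth bounds for 1-Lipschitz networks by following angles between increments. Our bounds place no limit on the size or internal structure of the competing layers.

### B. Phase of Nonlinear Systems

A monotone layer turns each increment by less than $\pi/2$, and these angles are subadditive in series. This is part of the calculus of scaled relative graphs [11], [12]. However, the angle between two signals never exceeds $\pi$, so this bound says nothing once the phases sum to $\pi$.

In the plane one can count turns instead. Spirals are classical examples of maps that are hard to factor [13], and our two-channel example is of this kind. With one channel there is no plane to turn in, and with three or more the sphere of directions is simply connected. We use time invariance in the first case and causality in the second.

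### C. Short Homotopies

Calder and Siegel [14] and Siegel and Williams [15] studied how long the tracks of a homotopy must be. Even on a simply connected sphere, a family with many parameters can require long tracks. Phillips [16] showed that continuous matrix functions of many variables can likewise require many factors of a prescribed type. These are the closest antecedents of Section VI, and Proposition 1 is a version of their phenomenon. We add a certified recurrent layer that takes the parameters from its own past input and uses almost all of its certified phase.

### D. Contributions

- We bound the worst-case approximation error from below by the deficit in phase budget, for targets that are themselves certified BiLipRENs (Theorem 1).
- We find the exact worst-case incremental error of depth reduction when all layers share a bound on $\nu/\mu$ (Theorem 2).
- We deduce strict depth hierarchies, both with unrestricted bounds and with fixed overall certified bounds (Corollaries 1 and 2).

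**Notation.** Let $\ell^m$ be the set of signals $\mathbb N\to\mathbb R^m$. The Euclidean norm is $|\cdot|$. We write $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_T$ for the $\ell_2$ inner product and norm on times $0,\dots,T$. The prefix $\Delta$ denotes the difference between two trajectories, and $e$ is the first basis vector. The function $\mathrm{sat}$ clips each coordinate to $[-1,1]$. For $x\ge0$ we put $S(x)=\sin\min\{x,\pi/2\}$.

## II. Problem Formulation

**Definition 1 (Layer).** An operator $\mathcal M:\ell^m\to\ell^m$, $u\mapsto y$, is a *layer with bounds* $0<\mu\le\nu$ if, for all pairs of inputs and all $T$,
$$\langle\Delta y-\mu\Delta u,\ \nu\Delta u-\Delta y\rangle_T\ge0. \tag{1}$$
Its *phase* is $\theta=\arcsin\frac{\nu-\mu}{\nu+\mu}\in[0,\pi/2)$.

This is strong input-output monotonicity [1, Def. 7] with $\sigma=2\mu\nu/(\mu+\nu)$ and $\eta=2/(\mu+\nu)$. With $\gamma=\sqrt{\mu\nu}$, it reads
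$$2\langle\Delta u,\Delta y\rangle_T\ge\cos\theta\,\bigl(\gamma\|\Delta u\|_T^2+\gamma^{-1}\|\Delta y\|_T^2\bigr). \tag{2}$$
Hence a layer is causal and $(\mu,\nu)$ bi-Lipschitz, and it turns every nonzero increment by at most $\theta$.

**Definition 2 (Cascade).** A *$K$-layer cascade* is an operator
$$\mathcal G=\mathcal O_K\circ\mathcal M_K\circ\cdots\circ\mathcal O_1\circ\mathcal M_1\circ\mathcal O_0,$$
where the $\mathcal M_k$ are layers and $\mathcal O_k(u)_t=P_ku_t+o_k$ with $P_k$ orthogonal. Its *phase budget* is $\Theta=\sum_k\theta_k$.

For $m\ge2$ every cascade is called *admissible*. For $m=1$ a cascade is admissible if each layer is realized, from a fixed initial state, by a model $x_{t+1}=f(x_t,u_t)$, $y_t=h(x_t,u_t)$ that is locally Lipschitz and contracting. Contracting means that $|\Delta x_t|\le Ca^t|\Delta x_0|$ under any common input, for some $C$ and $a<1$.

We compare a model $\hat{\mathcal G}:u\mapsto\hat y$ with a target $\mathcal G:u\mapsto y$ through the normalized simulation error, the normalized peak error and the relative incremental error:
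$$\mathrm{NSE}_T=\frac{\|\hat y-y\|_T}{\|y\|_T},\qquad
\mathrm{NPE}_T=\frac{\max_{t\le T}|\hat y_t-y_t|}{\max_{t\le T}|y_t|},\qquad
d(\hat{\mathcal G},\mathcal G)=\sup\frac{\|\Delta\hat y-\Delta y\|_T}{\|\Delta y\|_T}.$$
The supremum is over all horizons and all pairs of inputs with $\|\Delta u\|_T\ne0$.

**Problem 1.** Determine how well a $K$-layer BiLipREN can be approximated with fewer layers of unlimited size.

## III. Background

### A. Certified Layers

In a REN, the next state $x_+$, the neuron input $v$ and the output $y$ are affine functions of $(x,w,u)$. The vector $w$ is obtained from $v$ by a coordinatewise activation with slopes in $[0,1]$. We use $\mathrm{sat}$ for $m\le2$ and ReLU for $m\ge3$.

A REN is *certified with bounds* $(\mu,\nu)$ if there are $P\succ0$ and a diagonal $\Lambda\succ0$ such that, with the biases deleted,
$$x^\top Px-x_+^\top Px_++\langle y-\mu u,\nu u-y\rangle-w^\top\Lambda(v-w) \tag{3}$$
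is positive definite in $(x,w,u)$. Up to scaling, this is the matrix inequality of [1, Thm. 3], with $\sigma$ weighting the input and $\eta$ the output. It implies that the REN is well-posed and contracting and satisfies (1); see also [2, Thm. 1].

A *BiLipREN* is a cascade of certified RENs. Every BiLipREN is admissible.

### B. Two Standard Tools

The strict bounded real lemma [17] concerns a stable discrete-time linear system $u\mapsto f$ with $\ell_2$ gain below $g$. It gives $P\succ0$ such that $x^\top Px-x_+^\top Px_++g^2|u|^2-|f|^2$ is positive definite in $(x,u)$.

Let $\Phi$ be a continuous map from a compact manifold with boundary to a closed manifold of the same dimension. Its mod 2 degree [18, Ch. VIII] is defined and locally constant off the image of the boundary. The degree at a point is invariant under homotopies that keep the boundary away from that point. It is zero off the image of $\Phi$. It is one at a point with a single preimage near which $\Phi$ is a homeomorphism.

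## IV. The Cost of Removing Layers

### A. Lower Bound

**Theorem 1.** *Let $m,K\ge1$ and $\epsilon>0$. Let $0<\mu_k<\nu_k$, $1\le k\le K$, be bounds with budget $\Theta$. There are a $K$-layer BiLipREN $\mathcal G$, certified with these bounds, and a set $U$ of inputs of bounded amplitude such that every admissible cascade $\hat{\mathcal G}$ with budget $\hat\Theta<\Theta$ satisfies the following.*

1. *$d(\hat{\mathcal G},\mathcal G)\ge S(\Theta-\hat\Theta)-\epsilon$.*
2. *For some input in $U$, the same lower bound holds for*
   - *$\lim_{T\to\infty}\mathrm{NSE}_T$, if $m=1$;*
   - *$\mathrm{NSE}_0$, if $m=2$;*
   - *$\mathrm{NPE}_T$ with a horizon $T$ depending only on $\mathcal G$, if $m\ge3$.*

*For $m=1$, each layer of $\mathcal G$ has one state and one neuron.*

The depth of $\hat{\mathcal G}$ is arbitrary. The proof occupies Sections V and VI.

**Corollary 1.** *For all $m\ge1$, $K\ge2$ and $\epsilon>0$, there is a $K$-layer BiLipREN against which every admissible cascade with fewer layers has error at least $1-\epsilon$, in both senses of Theorem 1.*

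*Proof.* Such a cascade has $\hat\Theta\le(K-1)\pi/2$, whereas $\Theta\to K\pi/2$ as all $\nu_k/\mu_k\to\infty$. ∎

**Corollary 2.** *Fix $0<\mu<\nu$ and put*
$$\Theta_K=K\arcsin\tanh\frac{\ln(\nu/\mu)}{2K}.$$
*This sequence is strictly increasing. For all $m,K\ge1$ and $\epsilon>0$, some $K$-layer BiLipREN with $\prod\mu_k=\mu$ and $\prod\nu_k=\nu$ has the following property. Every admissible cascade with $1\le J<K$ layers and $\prod\hat\nu_k/\hat\mu_k\le\nu/\mu$ has error at least $S(\Theta_K-\Theta_J)-\epsilon$, in both senses of Theorem 1.*

*Proof.* A layer has phase $\arcsin\tanh x$ with $x=\frac12\ln(\nu_k/\mu_k)$. This function is increasing and strictly concave on $[0,\infty)$ and vanishes at zero. Hence $\Theta_K$ increases strictly, and Jensen's inequality gives $\hat\Theta\le\Theta_J$. Apply Theorem 1 with $\mu_k=\mu^{1/K}$ and $\nu_k=\nu^{1/K}$. ∎

**Remark 1.** One experiment in [1] uses $K=4$, $\mu=0.1$ and $\nu=8$. Then $\Theta_1,\dots,\Theta_4$ are approximately $1.348$, $1.851$, $2.019$ and $2.089$. At these overall bounds, some four-layer model forces errors of at least $0.67$, $0.23$ and $0.07$ on all BiLipRENs with one, two and three layers, respectively.

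### B. Exact Error

Let $\mathfrak B_K(\kappa)$ be the set of $K$-layer BiLipRENs, of any size, whose layers are certified with $\nu_k/\mu_k\le\kappa$.

**Theorem 2.** *Let $m\ge1$, $\kappa>1$, $1\le J<K$ and $\theta=\arcsin\frac{\kappa-1}{\kappa+1}$. Then*
$$\sup_{\mathcal G\in\mathfrak B_K(\kappa)}\ \inf_{\hat{\mathcal G}\in\mathfrak B_J(\kappa)}d(\hat{\mathcal G},\mathcal G)=S\bigl((K-J)\theta\bigr).$$

**Remark 2.** The upper bound comes from deleting the last $K-J$ monotone layers and rescaling. In the worst case, enlarging and retraining the remaining layers gains nothing.

We first remove the orthogonal maps from the analysis. For two inputs to a cascade, let $\Delta_k$ be the increment at the output of $\mathcal M_k$, with $\Delta_0=\Delta u$. Define the *increment chain*
$$b_k=P_K\cdots P_k\Delta_k,\qquad 0\le k\le K. \tag{4}$$
Then $b_0$ is a fixed orthogonal image of $\Delta u$, and $b_K=\Delta y$. Each pair $(b_{k-1},b_k)$ satisfies (2) with the constants of layer $k$.

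The next estimate is in the spirit of the composition rules in [11], [19].

**Lemma 1.** *Suppose that the pairs $(a,b)$ and $(b,c)$ of nonzero vectors satisfy (2) with constants $(\gamma_1,\theta_1)$ and $(\gamma_2,\theta_2)$, where $\theta_1+\theta_2<\pi/2$. Then $(a,c)$ satisfies (2) with constants $(\gamma_1\gamma_2,\theta_1+\theta_2)$.*

*Proof.* Write $\|b\|=\gamma_1\exp(x_1)\|a\|$ and $\|c\|=\gamma_2\exp(x_2)\|b\|$. Let $\alpha_1,\alpha_2$ be the angles within the two pairs. The hypothesis says that $\cos\alpha_i\ge\cos\theta_i\cosh x_i$, so
$$\sin^2\alpha_i+\cos^2\theta_i\sinh^2x_i\le\sin^2\theta_i .$$
By the Cauchy–Schwarz inequality,
$$\sin\alpha_1\sin\alpha_2+\cos\theta_1\cos\theta_2\sinh x_1\sinh x_2\le\sin\theta_1\sin\theta_2 .$$
Therefore
$$\begin{aligned}\cos(\alpha_1+\alpha_2)&\ge\cos\theta_1\cos\theta_2\cosh(x_1+x_2)-\sin\theta_1\sin\theta_2\\&\ge\cos(\theta_1+\theta_2)\cosh(x_1+x_2).\end{aligned}$$
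The angle between $a$ and $c$ is at most $\alpha_1+\alpha_2<\pi/2$, which gives the claim. ∎

*Proof of Theorem 2.* The lower bound follows from Theorem 1.

For the upper bound, let $\hat{\mathcal G}$ consist of $\mathcal G$ up to and including $\mathcal M_J$, followed by a scalar gain $g>0$ and the matrix $P_K\cdots P_J$. Absorbing $g$ into $\mathcal M_J$ scales both of its bounds by $g$ and its certificate by $g^2$. So $\hat{\mathcal G}\in\mathfrak B_J(\kappa)$, and $\Delta\hat y=gb_J$.

Let $\vartheta=\sum_{k>J}\theta_k\le(K-J)\theta$. If $\vartheta<\pi/2$, take $g=\cos\vartheta\prod_{k>J}\gamma_k$. Repeated use of Lemma 1 gives
$$2g\langle b_J,b_K\rangle_T\ge g^2\|b_J\|_T^2+\cos^2\vartheta\,\|b_K\|_T^2,$$
that is, $\|gb_J-b_K\|_T\le\sin\vartheta\,\|b_K\|_T$. If $\vartheta\ge\pi/2$, use $d\le1+g/\prod_{k>J}\mu_k$ and let $g\to0$. ∎

### C. Plan of the Proof of Theorem 1

In each case we construct a compact family of input pairs, and $U$ consists of their members. From each pair we extract half the output increment, as a nonzero vector $z$ for $\mathcal G$ and $\hat z$ for $\hat{\mathcal G}$. Both depend continuously on the pair. We check that the errors in Theorem 1 are at least
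$$E=\max|\hat z-z|/|z|.$$
If $E\ge1$ there is nothing more to prove. Otherwise the angle between $z$ and $\hat z$ is always at most $\delta=\arcsin E$, and we show that
$$\hat\Theta+\delta\ge\Theta-\epsilon. \tag{5}$$
Since $S$ is nondecreasing and 1-Lipschitz, (5) gives $E\ge S(\Theta-\hat\Theta)-\epsilon$. In all our targets, the orthogonal maps are identities and the initial states are zero.

## V. One and Two Channels

### A. A Layer Whose Phase Reverses with Amplitude

Fix bounds $\mu<\nu$ and let $0<\rho<\rho_0$, where
$$\rho_0=\tan\frac\theta2=\frac{\sqrt\nu-\sqrt\mu}{\sqrt\nu+\sqrt\mu}.$$
Consider the equations
$$v=u+\rho x,\qquad w=\mathrm{sat}(v),\qquad y=\gamma(u+2\rho x). \tag{6}$$
For $m=1$, $x$ is a state with update $x_+=2w-v$. For $m=2$, we identify $\mathbb R^2$ with $\mathbb C$ and impose the algebraic equation $x=\mathrm i(2w-v)$. Then $v=(1+\mathrm i\rho)^{-1}(u+2\mathrm i\rho w)$, so (6) is a REN without states.

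**Lemma 2.** *Both RENs are certified with bounds $(\mu,\nu)$.*

*Proof.* Substituting $u=v-\rho x$ and $y=\gamma(v+\rho x)$ gives
$$\langle y-\mu u,\nu u-y\rangle=C(\rho_0^2|v|^2-\rho^2|x|^2),\qquad C=(\gamma+\mu)(\gamma+\nu).$$
Also $|2w-v|^2=|v|^2-4w^\top(v-w)$.

For $m=1$, choose $C\rho^2<P<C\rho_0^2$ and $\Lambda=4P+\tau$. Then (3) equals
$$(P-C\rho^2)x^2+(C\rho_0^2-P)v^2+\tau(w^2-wv).$$
For $m=2$, choose $\Lambda=(4C\rho^2+\tau)I$. Then (3) equals
$$C(\rho_0^2-\rho^2)|v|^2+\tau(|w|^2-w^\top v).$$
Both forms are positive definite for small $\tau>0$, and replacing $u$ by $v$ is an invertible change of variables. ∎

The planar layer is odd. With $\alpha=2\arctan\rho$, it satisfies
$$y=\gamma\exp(\mathrm i\alpha)\,u\quad\text{for small }u,\qquad y=\gamma\exp(-\mathrm i\alpha)\,u+O(1)\quad\text{as }|u|\to\infty.$$
The first identity follows from $w=v$, and the second from the boundedness of $w$.

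Connect $K$ planar layers with the prescribed bounds, choosing the $\rho_k$ so that $L=\sum\alpha_k>\Theta-\epsilon$. Let $z(\lambda)$ be the response to the real input $\lambda>0$. Each layer turns its nonzero input by a signed angle in $(-\pi/2,\pi/2)$. The sum $\psi(\lambda)$ of these angles is a continuous argument of $z(\lambda)$. It equals $L$ for small $\lambda$ and tends to $-L$ as $\lambda\to\infty$. Fix $0<\lambda_0<\lambda_1$ with
$$\psi(\lambda_0)-\psi(\lambda_1)\ge2(\Theta-\epsilon). \tag{7}$$

### B. Proof of Theorem 1 for Two Channels

Use the constant inputs $\pm\lambda$ with $\lambda\in[\lambda_0,\lambda_1]$. Let $\hat z(\lambda)$ be half the output increment of $\hat{\mathcal G}$ at time zero. The target outputs are $\pm z(\lambda)$. Hence $d\ge E$, and by the triangle inequality one input in $U$ has $\mathrm{NSE}_0\ge E$.

Sum the signed angles along the increment chain (4) of $\hat{\mathcal G}$. This shows that $\hat z(\lambda)$ has a continuous argument of the form $\text{const}+\hat\psi(\lambda)$, where $|\hat\psi|\le\hat\Theta$. If $E<1$, then $\hat z/z$ has a continuous argument in $[-\delta,\delta]$. So $\hat\psi-\psi$ varies by at most $2\delta$, and $\psi$ varies by at most $2\hat\Theta+2\delta$. With (7), this proves (5). ∎

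### C. Proof of Theorem 1 for One Channel

Consider a layer $\mathcal M$ of an admissible cascade and a 4-periodic input $\bar u$. Some iterate of the four-step state map is a contraction. So there is a unique 4-periodic state trajectory, and it attracts all others exponentially. Denote its output by $\bar{\mathcal M}(\bar u)$. Since $h$ is locally Lipschitz and $\mathcal M$ is Lipschitz,
$$u-\bar u\in\ell_2\quad\Longrightarrow\quad\mathcal M(u)-\bar{\mathcal M}(\bar u)\in\ell_2.$$
Thus steady-state maps compose along a cascade. By uniqueness and time invariance, $\bar{\mathcal M}$ commutes with cyclic shifts. Dividing (2) by $T$ and letting $T\to\infty$ shows that $\bar{\mathcal M}$ satisfies (2) over one period. In particular it is continuous.

Define the *ripple* of a 4-periodic signal by
$$\tfrac12\bigl[(\bar u_0-\bar u_2)+\mathrm i(\bar u_1-\bar u_3)\bigr]\in\mathbb C.$$
It represents the orthogonal projection onto the *antiperiodic* signals, those with $\bar u_{t+2}=-\bar u_t$. Apply (2) to $\bar u$ and its shift by two steps. Both increments are twice the corresponding projections. So $\bar{\mathcal M}$ keeps a nonzero ripple nonzero and turns it by at most $\theta$. An orthogonal map multiplies the ripple by $\pm1$.

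Let $\mathcal G$ be the cascade of scalar layers (6), with the same $\rho_k$ as before. On antiperiodic signals, a unit delay multiplies the ripple by $\mathrm i$. Since $\mathrm{sat}$ is odd, each solution of the planar layer gives an antiperiodic solution of the scalar layer. Therefore the steady-state response of $\mathcal G$ to
$$u^\lambda=(\lambda,0,-\lambda,0,\dots)$$
is antiperiodic with ripple $z(\lambda)$.

Use the pairs $\pm u^\lambda$ with $\lambda\in[\lambda_0,\lambda_1]$. Let $\hat z(\lambda)$ be the steady-state ripple of $\hat{\mathcal G}(u^\lambda)$. Projection does not increase energy, so $\lim_T\mathrm{NSE}_T\ge|\hat z-z|/|z|$. Since $-u^\lambda$ is the two-step shift of $u^\lambda$, we also have $d\ge|\hat z-z|/|z|$.

Summing the angles through which the layers turn the ripple gives $\hat z$ a continuous argument $\text{const}+\hat\psi$ with $|\hat\psi|\le\hat\Theta$. Now (5) follows as in Section V-B. ∎

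**Remark 3.** On a finite horizon, every scalar cascade equals two time-varying layers, so the scalar hierarchy fails in that setting. Indeed, after a sign change, a cascade with overall bounds $(\mu,\nu)$ satisfies
$$\Delta y_t\Delta u_t\ge\mu\Delta u_t^2-\nu|\Delta u_t|\sum_{s<t}|\Delta u_s|.$$
Apply the classical exponential weighting $(Wy)_t=a^{2t}y_t$ with $0<a<1$. Then
$$\langle W\Delta y,\Delta u\rangle_T\ge\Bigl(\mu-\frac{\nu a}{1-a}\Bigr)\sum_{t\le T}a^{2t}\Delta u_t^2.$$
For small $a$, both $W\circ\mathcal G$ and $W^{-1}$ are layers on that horizon.

## VI. Three or More Channels

We now use pairs of inputs that first differ at the final time $T$. By causality, their increment chain is supported at time $T$, so its directions trace a path on the sphere $\mathbb S=\mathbb S^{m-1}$. Varying the common past gives a family of such paths.

### A. A Family of Paths That Cannot Be Shortened

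Let $0<\alpha_k<\pi/2$ and $L=\sum_{k=1}^K\alpha_k$. Define
$$X=\{\omega\in\mathbb S^{K+1}:\ \omega_0=e,\ \ \mathrm{dist}(\omega_{k-1},\omega_k)\le\alpha_k\ \text{ for }1\le k\le K\}.$$
This space is compact. It is also contractible: slide $\omega_K$ to $\omega_{K-1}$, then slide both to $\omega_{K-2}$, and so on.

**Proposition 1.** *Let $m\ge3$. Let $\Gamma_\omega$, $\omega\in X$, be a continuous family of paths in $\mathbb S$ starting at a common point $p$. Suppose that each $\Gamma_\omega$ ends within distance $\delta<\pi$ of $\omega_K$. Then some $\Gamma_\omega$ has length at least $L-\delta$.*

*Proof.* Append the shortest arc to $\omega_K$, which depends continuously on $\omega$. It now suffices to treat $\delta=0$.

Write $L=j\pi+l$ with $j$ an integer and $0\le l<\pi$. Choose $q$ with
$$\mathrm{dist}((-1)^je,q)\le l\le\mathrm{dist}((-1)^jp,q).$$
To find it, move from $(-1)^je$ towards the antipode of $(-1)^jp$ for a distance $l$, stopping if the antipode is reached. If $j=0$, some $\omega\in X$ has $\omega_K=q$, and we are done. Assume $j\ge1$.

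*Step 1: a reference family.* Let $Z=(\mathbb S\cap e^\perp)^j$. For $\zeta\in Z$, let $C_\zeta$ run along the $j$ meridians
$$s\mapsto(-1)^{i-1}(e\cos s+\zeta_i\sin s),\qquad 0\le s\le\pi,\quad i=1,\dots,j,$$
and then along a fixed shortest arc to $q$. Its length is at most $L$.

Sample $C_\zeta$ at the arclengths $\alpha_1+\dots+\alpha_k$, taking $q$ once the path has ended. This defines a continuous map $\iota:Z\to X$. Let $\Pi_\omega$ be the geodesic polygon with vertices $\omega$. Each sampled piece and its chord lie in the open hemisphere about their initial point. So normalized linear interpolation deforms $\Pi_{\iota(\zeta)}$ to $C_\zeta$, continuously in $\zeta$.

The concatenations $\Gamma_\omega*\Pi_\omega^{-1}$ are paths from $p$ to $e$, parameterized by the contractible space $X$. This family is homotopic to a single piecewise geodesic path $D$. Hence the families $\Gamma_{\iota(\zeta)}$ and $D*C_\zeta$ are homotopic with endpoints fixed.

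*Step 2: a degree.* Let $\Sigma=\{0\le t_1\le\dots\le t_j\le1\}$. A family $F_\zeta$ of paths from $p$ to $q$ defines
$$\Phi_F:Z\times\Sigma\to\mathbb S^{\times j},\qquad(\zeta,t)\mapsto(F_\zeta(t_1),\dots,F_\zeta(t_j)).$$
Both manifolds have dimension $j(m-1)$. The image of the boundary avoids
$$\mathcal A=\{(q_1,\dots,q_j):\ q_1\ne p,\ \ q_i\ne q_{i+1}\text{ for }i<j,\ \ q_j\ne q\}.$$
The set $\mathcal A$ is dense and connected, because its complement is a finite union of closed submanifolds of codimension $m-1\ge2$. So $\Phi_F$ has one mod 2 degree on $\mathcal A$, which is invariant under homotopies that fix endpoints.

We compute it for $F=D*C$. Choose points $q_i\ne\pm e$ that lie off $D$ and the final arc and have distinct longitudes about $e$. A meridian contains at most one of them. To visit them in order, the path must therefore meet $q_i$ on its $i$th meridian. This determines $(\zeta,t)$ uniquely. Near that point, $\Phi_F$ is a product of polar coordinate charts. The degree is one.

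*Step 3: a long path.* By Step 1, the family $\Gamma_{\iota(\zeta)}$ also has degree one. The image of its map $\Phi$ is compact and contains $\mathcal A$, so it is all of $\mathbb S^{\times j}$. Some path in the family therefore visits $-p,p,\dots,(-1)^jp$ in order before ending at $q$. Its length is at least $j\pi+l=L$. ∎

### B. Steering by Thresholds

Choose $\mu_k<\mu_k'<\nu_k'<\nu_k$ with $\mu_k'+\nu_k'=\mu_k+\nu_k$. Choose $\alpha_k>0$ below the phase of $(\mu_k',\nu_k')$. We can do this with $L=\sum\alpha_k\ge\Theta-\epsilon$. Put $R_0=1$ and $R_k=\sqrt{\mu_k'\nu_k'}\,R_{k-1}$.

We describe layer $k$, omitting its index where possible. For unit vectors $a_1,\dots,a_n$, a constant $c>0$ and thresholds $s_i$, consider
$$\begin{gathered}w_i^\pm=\mathrm{ReLU}(\pm a_i^\top p-s_i),\qquad r=c\sum_ia_i(w_i^+-w_i^-),\\ p=u-r,\qquad y=\mu'u+(\nu'-\mu')p.\end{gathered} \tag{8}$$
The map $p\mapsto r$ is continuous, monotone and odd. So (8) has a unique solution, and $u\mapsto y$ is odd.

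**Lemma 3.** *Let $Y$ be the set of pairs $(u,y)$ with $|u|=R_{k-1}$, $|y|=R_k$ and angle at most $\alpha_k$. There are $a_i$, $c$ and continuous functions $s_i:Y\to[0,\infty)$ such that (8), with thresholds $s_i(u,y)$, maps $u$ to $y$.*

*Proof.* For $(u,y)\in Y$ put $p=(y-\mu'u)/(\nu'-\mu')$ and $r=u-p$. By the choice of $\alpha_k$,
$$(\nu'-\mu')^2\langle p,r\rangle=\langle y-\mu'u,\nu'u-y\rangle>0.$$
Since $Y$ is compact, $\langle p,r/|r|\rangle\ge2\tau$ on $Y$ for some $\tau>0$.

Let the $a_i$ be the vertices of a simplicial polytope inscribed in $\mathbb S$, with small facets and the origin in its interior. Each $r$ has a unique expansion $\sum t_i(r)a_i$ with $t_i\ge0$ supported on one face, and the $t_i$ are continuous. If the facets are small enough, then $t_i(r)>0$ implies $a_i^\top p\ge\tau$.

Choose $c$ so large that $t_i(r)/c\le\tau$ on $Y$, and set
$$s_i=|a_i^\top p|-t_i(r)/c\ \ge0.$$
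Then $w_i^+-w_i^-=t_i(r)/c$ for every $i$, so (8) holds. ∎

### C. Reading the Thresholds from the Past

The thresholds must be set by a past input of small amplitude, through filters whose $\ell_2$ gain is small enough to preserve the certificate. We use matched filters for long sign sequences, as in pulse compression.

Number the thresholds of all layers together as $1,\dots,Q$. Let $B>0$ bound all the functions in Lemma 3. Put $g_k=\prod_{l<k}\nu_l'$, and choose $0<b\le1$ with
$$g_kb\le B/2\quad(k\le K),\qquad g_{K+1}b\le R_K. \tag{9}$$

Let $0<\beta\le1/(2Q)$, to be fixed in Lemma 4. Put $T=QN$ and split $\{1,\dots,T\}$ into consecutive blocks $I_1,\dots,I_Q$ of length $N$. For large $N\ge1/\beta$, there are signs $\chi_1,\dots,\chi_T$ with
$$\Bigl|\sum_{l\in I_i,\ l+\tau\in I_j}\chi_l\chi_{l+\tau}\Bigr|\le\beta N\qquad\text{for all }i,j\text{ and all lags }\tau\ge1. \tag{10}$$
Indeed, for independent uniform signs and a fixed lag, the products $\chi_l\chi_{l+\tau}$ are again independent uniform signs. By Hoeffding's inequality, (10) fails with probability at most $2Q^3N\exp(-\beta^2N/2)$, which is below one for large $N$.

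Define the strictly causal filters
$$(H_iu)_t=\frac1N\sum_{l\in I_i}\chi_l\,e^\top u_{t-l},$$
with $u_t=0$ for $t<0$. Expanding the squared modulus of the frequency response and using (10) shows that each has squared $\ell_2$ gain at most $1/N+2\beta\le3\beta$.

In layer $k$, with input $u$, we set
$$s_{i,t}=B-\frac{B}{g_kb}(H_iu)_t. \tag{11}$$
Equations (8) and (11) define a REN whose state is a delay line. None of $a_i,c,B,b,Q$ depends on $\beta$.

**Lemma 4.** *For small enough $\beta$, each layer $k$ is certified with bounds $(\mu_k,\nu_k)$.*

*Proof.* Let $A$ have rows $\pm a_i^\top$. With the biases deleted, $r=cA^\top w$ and $v=Ap+f$, where $f$ collects the scaled filter outputs in (11).

Put $h=(\nu-\mu)/2$ and $h'=(\nu'-\mu')/2$. The two intervals have the same midpoint, so
$$\langle y-\mu u,\nu u-y\rangle=(h^2-h'^2)|u|^2+4h'^2\langle p,r\rangle.$$
Also $\langle p,r\rangle=c\,w^\top(v-f)$. With $\Lambda=4h'^2cI$, the last two terms of (3) sum to
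$$(h^2-h'^2)|u|^2+4h'^2c\,(|w|^2-w^\top f).$$
Hence (3) is at least
$$\bigl[x^\top Px-x_+^\top Px_++(h^2-h'^2)|u|^2-2h'^2c|f|^2\bigr]+2h'^2c|w|^2.$$
The delay line is stable, and the squared gain of $u\mapsto f$ is at most $6Q\beta B^2/(g_kb)^2$. For small $\beta$, the bounded real lemma gives $P\succ0$ that makes the bracket positive definite in $(x,u)$. ∎

### D. Proof of Theorem 1 for Three or More Channels

Let $\mathcal G$ be the cascade of these layers. For $\omega\in X$, apply Lemma 3 in layer $k$ to the pair $(R_{k-1}\omega_{k-1},R_k\omega_k)$. This gives continuous functions $s_1(\omega),\dots,s_Q(\omega)$ with values in $[0,B]$. Define the inputs $u^\pm(\omega)$ by
$$u^\pm_{T-l}=b\Bigl(1-\frac{s_i(\omega)}B\Bigr)\chi_l\,e\quad(l\in I_i),\qquad u_T^\pm=\pm e,$$
and $u_t^\pm=0$ for $t>T$. Their amplitude is at most one.

We claim that layer $k$ receives $g_ku^\pm_t$ at times $t<T$ and $\pm R_{k-1}\omega_{k-1}$ at time $T$. This holds for $k=1$. Suppose that it holds for $k$.

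- For $t<T$, (10) and (11) give $s_{i,t}\ge B(1-Q\beta)\ge B/2$. By (9), $w=0$ solves (8), so the layer multiplies its input by $\nu_k'$.
- At time $T$, (11) gives $s_{i,T}=s_i(\omega)$. By Lemma 3 and oddness, the output is $\pm R_k\omega_k$.

This proves the claim. The final outputs at time $T$ are thus $\pm z(\omega)$, where $z(\omega)=R_K\omega_K$. By (9), their peak norm on $[0,T]$ is $R_K$.

Let $\hat z(\omega)$ be half the output increment of $\hat{\mathcal G}$ at time $T$. All increments vanish before $T$, so $d\ge E$. By the triangle inequality, one input in $U$ has $\mathrm{NPE}_T\ge E$.

At time $T$, the increment chain (4) of $\hat{\mathcal G}$ consists of nonzero vectors that depend continuously on $\omega$. Its first vector does not depend on $\omega$. By (2), consecutive vectors make an angle no larger than the phase of the corresponding layer.

Join their directions by shortest arcs. This gives a continuous family $\Gamma_\omega$ of paths from a common point to $\hat z/|\hat z|$, each of length at most $\hat\Theta$. If $E<1$, each path ends within $\delta$ of $\omega_K$. Proposition 1 gives $\hat\Theta\ge L-\delta$, which implies (5). ∎

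## VII. Conclusion

We showed that the sum of the layer phases limits what a BiLipREN can approximate, for any number of channels and however large that sum is. This gives the exact worst-case incremental cost of removing layers under a common bound on $\nu/\mu$. It also gives a depth hierarchy that larger layers cannot overcome.

The results concern worst-case inputs and do not bound the average error on a given dataset. For three or more channels our examples have long memory, and the simulation bound is proved in the peak norm only. Whether it holds in the energy norm remains open.
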